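# Tight Lipschitz Bounds for NDCG Surrogates on Bounded Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A listwise ranking loss is attractive when it is convex, tracks NDCG, and has a sup-norm Lipschitz constant that does not grow with the number $m$ of documents. Bruch's XE-NDCG loss was designed with these goals. We determine how far they can be reconciled when labels are random. We take scores in $[0,1]$ and require that, for every label distribution, the excess loss bound the NDCG regret up to a fixed additive constant $\delta\in(0,1)$. For large $m$, the smallest possible Lipschitz constant is then $\Theta(\log\log m)$. Among convex, permutation-symmetric losses whose minimizers have regret at most $\epsilon$, it is $\Theta(\log\log m+\min\{1/\epsilon,\log m\})$. For NDCG@$k$, the optimum is $\Theta(\log\log(k+2))$ over all losses, but $\Theta(m\log(k+1)/k)$ over convex, symmetric, consistent ones. The lower bounds use only binary labels, and the matching constructions allow arbitrary grades.

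## 1 Introduction

Ranking systems typically assign a score to each document and sort. The resulting list is judged by a metric such as NDCG, which is piecewise constant in the scores, so training minimizes a surrogate loss instead.

Bruch [3] proposed a cross entropy surrogate, XE-NDCG, and supported it with three arguments. It is a convex bound on a transform of NDCG. It is consistent with NDCG when each query has a single click or a deterministic label vector. It is also 2-Lipschitz in the sup norm, which for scores in $[0,1]$ yields a generalization bound independent of the list length $m$. By comparison, the constant obtained there for LambdaMART is of order $m^2$.

That generalization bound concerns the surrogate. To turn it into a statement about ranking quality under label noise, one needs a small excess loss to imply a small NDCG regret. One would also like consistency for all label distributions. Can a better loss provide these properties and keep a constant Lipschitz bound?

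In this work, we show that it cannot, and we find what each property costs. Throughout, scores lie in $[0,1]$, $m$ is large, and the excess loss must bound the regret up to a fixed $\delta\in(0,1)$. Our contributions are these:

- We prove that every such loss has Lipschitz constant $\Omega(\log\log m)$, and that this order is attained.
- For convex symmetric losses, we determine the full trade-off with consistency. Keeping the regret of minimizers below $\epsilon$ costs $\Theta(\log\log m+\min\{1/\epsilon,\log m\})$.
- With a rank cutoff $k$, we show that convex, symmetric, consistent losses cost $\Theta(m\log(k+1)/k)$, while unrestricted losses cost $\Theta(\log\log(k+2))$. For $k\le m/2$, convexity and symmetry alone cost $\Omega(m/k)$.

Thus, for the metrics reported in [3], NDCG@5 and NDCG@10, the best constant of a convex symmetric loss is linear in $m$.

Section 2 discusses earlier work, and Section 3 gives the definitions and the main theorem. Section 4 proves the lower bounds. Section 5 constructs losses that attain them, and Section 6 concludes.

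## 2 Related Work

Ravikumar, Tewari and Yang [13] identified the role of normalized gains in NDCG consistency and proved regret bounds for Bregman losses. Further consistent families and regret bounds appear in [4, 6, 9], and regret transfer between metrics is studied in [11]. These bounds concern given losses or metrics and do not identify the best possible surrogate.

A second line of work studies list length. Tewari and Chaudhuri [16] showed that the sup-norm Lipschitz constant controls generalization with little or no further dependence on $m$. Their SLAM losses [7], like XE-NDCG, are convex, have a bounded Lipschitz constant, and bound an NDCG error for each fixed label. Our results show what changes when the bound must hold relative to the best ranking under a label distribution.

Closest in spirit is the work of Osokin, Bach and Lacoste-Julien [10]. They observed that a regret bound is meaningful only once the scale of the loss is fixed, and they introduced the notion of approximate consistency that we use. Struminsky, Lacoste-Julien and Osokin [15] obtained trade-offs between inconsistency and learning guarantees for the quadratic surrogate. We know of no earlier tight trade-off of this kind over all convex symmetric NDCG surrogates.

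We borrow several techniques. Perturbing a label distribution while preserving a subgradient optimality condition is the method of Ramaswamy and Agarwal [12]. Symmetry and convexity are combined in the impossibility results of [5]. Our convex construction is a Fenchel–Young loss [2] with a constrained domain, as in [1], and our non-convex one is a McShane extension [8]. The new ingredients are a chain of subgradient comparisons across label sizes, and an entropy and label normalization matched to the logarithmic discount.

## 3 Preliminaries

Fix $m$ documents and a cutoff $1\le k\le m$, where $k=m$ gives ordinary NDCG. Put
$$d_r=\frac1{\log_2(1+r)},\qquad D_r=d_r\mathbb 1[r\le k],\qquad Z_s=\sum_{r\le s}D_r,\qquad M=\frac m{Z_k}.$$
For real $r,c\ge1$ and integers $s\ge1$,
$$d_{r^c}\ge \frac{d_r}c,\qquad \frac{d_r}{d_{2r}}\le1+d_r,\qquad \frac{\sqrt s}2\le sd_s\le\sum_{j\le s}d_j\le4sd_s.\tag{1}$$
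The last inequality follows by splitting the sum at $\sqrt s$. Hence $M=\Theta(m\log(k+1)/k)$ and $M\ge1/(4d_m)$. The ratio $s/Z_s$ is nondecreasing, so it is at most $M$ for $s\le m$.

A ranking $\pi$ gives document $i$ the rank $\pi[i]$. Write $D_\pi=(D_{\pi[i]})_i$, and $\|z\|_D=\max_\pi\langle z,D_\pi\rangle$ for $z\ge0$. A label $y\in\mathbb R_+^m\setminus\{0\}$ has gains $G_i=2^{y_i}-1$ and normalized gains $u(y)=G/\|G\|_D$. Then
$$\mathrm{NDCG@}k(\pi,y)=\langle u(y),D_\pi\rangle.$$
We identify a binary label with its set $S$ of relevant documents, so that $u(S)=\mathbf 1_S/Z_{|S|}$.

Let $P$ be a finitely supported label distribution for one query, and let $\bar u=\mathbb E_Pu(y)$. For scores $f\in[0,1]^m$ and a loss $\ell(y,f)$ continuous in $f$, the *regret* and the *excess loss* are
$$R(P,f)=\|\bar u\|_D-\min_{\pi\text{ sorts }f}\langle\bar u,D_\pi\rangle,\qquad \Delta_\ell(P,f)=\mathbb E_P\ell(y,f)-\min_{f'\in[0,1]^m}\mathbb E_P\ell(y,f').$$
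Sorting is in decreasing order. Ties count against the scorer, because an arbitrarily small perturbation can break them in any way.

We write $\mathrm{Lip}(\ell)$ for the least $L$ such that every $\ell(y,\cdot)$ is $L$-Lipschitz in $\|\cdot\|_\infty$. A loss is *convex* if it is convex in $f$. It is *symmetric* if permuting labels and scores together leaves it unchanged.

**Definition 1.** A loss is a *$\delta$-bound* if $R(P,f)\le\Delta_\ell(P,f)+\delta$ for all $P$ and $f$. It is *$\epsilon$-consistent* if $\Delta_\ell(P,f)=0$ implies $R(P,f)\le\epsilon$, and *consistent* if this holds with $\epsilon=0$.

The linear form of the first condition only fixes a scale. Indeed, if $\Delta_\ell\ge\zeta>0$ whenever $R>\delta$, then $\ell/\zeta$ is a $\delta$-bound, since $R\le1$.

**Theorem 1.** *Fix $\delta\in(0,1)$ and let $m\ge m_0(\delta)$. Up to factors depending only on $\delta$, the infimum of $\mathrm{Lip}(\ell)$ over $\delta$-bounds on $[0,1]^m$ is as follows.*

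| | Losses | Range | Infimum |
|---|---|---|---|
| (a) | all | $1\le k\le m$ | $\Theta(\log\log(k+2))$ |
| (b) | convex, symmetric, consistent | $1\le k\le m$ | $\Theta(m\log(k+1)/k)$ |
| (c) | convex, symmetric, $\epsilon$-consistent | $k=m$, $0\le\epsilon\le1$ | $\Theta(\log\log m+\min\{1/\epsilon,\log m\})$ |

*Moreover, (d) if $k\le m/2$, every convex symmetric $\delta$-bound has $\mathrm{Lip}(\ell)\ge(1-\delta)\lfloor m/2\rfloor/k$. All lower bounds hold even if only binary labels are allowed.*

## 4 Lower Bounds

In this section, $\ell$ is a $\delta$-bound, $L=\mathrm{Lip}(\ell)<\infty$, and $\theta=(1-\delta)/4$. We take $m$ large enough that $d_m\le\theta$.

### 4.1 Arbitrary Losses

NDCG distinguishes about $\log\log k$ scales of rank. The next proof shows that scores rounded to fewer levels cannot keep these scales apart.

**Proposition 1.** $L=\Omega(\log\log(k+2))$.

*Proof.* A deterministic singleton label and constant scores give $L\ge1-d_m-\delta\ge\theta$. We may therefore assume that $k$ is large.

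Fix a large integer $C=C(\delta)$. Let $n_j=2^{C^j}$, and let $J=\Theta(\log\log k)$ be the largest index with $2n_J\le k$. Take disjoint sets $B_1,\dots,B_J$ with $|B_j|=n_j$, and let $P$ be uniform on these $J$ labels.

List the sets in increasing order of $j$. At most $2n_j^{1/C}$ documents precede $B_j$, so its NDCG is at least $1-2n_j^{1/C}/Z_{n_j}\ge1-\theta$, by (1). Thus $\|\bar u\|_D\ge1-\theta$.

Put $Q=\lfloor\theta J/2\rfloor\ge1$. Round a minimizer of the expected loss to a vector $f$ with at most $Q$ values, moving each coordinate by at most $1/Q$. Then $\Delta_\ell(P,f)\le L/Q$. Break ties in $f$ in favor of larger $j$.

Call $j$ *heavy* at a value if at least $\sqrt{n_j}$ documents of $B_j$ have that value, and say that the largest heavy index *owns* the value. At most $Q$ indices own a value. Suppose $j$ owns none. Apart from at most $Q\sqrt{n_j}$ documents, every document of $B_j$ is preceded by at least $\sqrt{n_{j+1}}$ others. The NDCG for the label $B_j$ is therefore at most
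$$\frac{Q\sqrt{n_j}}{Z_{n_j}}+\frac{d_{\sqrt{n_{j+1}}}}{d_{n_j}}\le 2QC^j2^{-C^j/2}+\frac4C.$$
For large $C$ we have $\sum_j2C^j2^{-C^j/2}\le1$ and $4/C\le\theta$. The expected NDCG is then at most $2Q/J+\theta\le2\theta$. It follows that $R(P,f)\ge1-3\theta=\delta+\theta$, and so $L\ge\theta Q$. ∎

### 4.2 Convex Losses

For the rest of Section 4, $\ell$ is also convex and symmetric. We first set up a way to linearize it.

Partition the documents into blocks. A *type* $\xi=(B,s)$ consists of a block $B$ and a size $1\le s\le|B|/2$. Let $P_\xi$ be uniform on the $s$-subsets of $B$, and consider a mixture $P=\sum_\xi q_\xi P_\xi$ of distinct types with positive weights. A *tilt* $P'$ keeps the weights and replaces each $P_\xi$ by some distribution $P'_\xi$ on the same sets. Put $z_\xi=\mathbb E_{P'_\xi}\mathbf 1_S-\mathbb E_{P_\xi}\mathbf 1_S$.

**Claim 1.** *The expected loss under $P$ has a minimizer $f^*$ that is constant on blocks. There are numbers $a_\xi$, and vectors $b_\xi$ constant on blocks, with the following properties.*

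1. *For $S$ of type $\xi=(B,s)$, the vector $g_S=b_\xi-a_\xi\mathbf 1_S$ is a subgradient of $\ell(S,\cdot)$ at $f^*$.*
2. *We have $s|a_\xi|\le L$. On any block $B'$, the entries of $b_\xi$ are at most $2L/|B'|$ in absolute value.*
3. *For every tilt $P'$ and every $f\in[0,1]^m$,*
$$\mathbb E_{P'}\ell(S,f^*)-\mathbb E_{P'}\ell(S,f)\le\langle w,f\rangle,\qquad w=\sum_\xi q_\xi a_\xi z_\xi.\tag{2}$$

The proof is in the appendix. The number $a_\xi$ measures how strongly a label pushes up each of its relevant documents. By (2), a tilt with $w=0$ leaves $f^*$ optimal.

**Proposition 2.** *If $k\le m/2$, then $L\ge(1-\delta)\lfloor m/2\rfloor/k$. For any $k$, if $\ell$ is consistent, then $L\ge\theta\lfloor m/2\rfloor/Z_k$.*

*Proof.* Use a single block, so that every ranking sorts $f^*$. Index types by their sizes, and let $s=\lfloor m/2\rfloor$.

For the first statement, use only the type $s$. Fix disjoint $k$-sets $A$ and $A'$. Tilt to the uniform distribution on the $s$-sets that contain $A$ and avoid $A'$. Then $R(P',f^*)=1$. The vector $z_s$ sums to zero, and it is positive only on $A$ because $2s\le m$. Hence $|\langle z_s,f\rangle|\le k$ on the cube. Now (2) gives $1-\delta\le k|a_s|\le kL/s$.

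For the second statement, give the types $1$ and $s$ weights $1-\theta$ and $\theta$. First tilt the singletons to the point mass on $\{1\}$. Ranking document 1 first earns at least $1-\theta$, and ranking it last earns at most $d_m+\theta$. So $R(P',f^*)\ge\delta+\theta$, and (2) gives $|a_1|\ge\theta$.

Next, within each type, move a little mass between a set that contains document 1 but not 2 and its image under their exchange. For small $\eta>0$, this realizes
$$q_1z_1=\eta a_s(e_1-e_2),\qquad q_sz_s=-\eta a_1(e_1-e_2),$$
where $e_1,e_2$ are unit vectors. Here $w=0$, so $f^*$ remains a minimizer. By consistency every ranking is optimal, so documents 1 and 2 have equal mean normalized gain. This says that $a_s=a_1/Z_s$. Therefore $L\ge s|a_s|\ge\theta s/Z_k$. ∎

### 4.3 Approximate Consistency

The last tilt changes NDCG very little, so it says little about $\epsilon$-consistent losses. We instead pass from singletons to large labels by repeated squaring of the size. Each comparison is made at ranks where NDCG can detect it, and convexity carries the result down the list.

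**Proposition 3.** *If $k=m$ and $\ell$ is $\epsilon$-consistent, then $L=\Omega(\min\{1/\epsilon,\log m\})$.*

*Proof.* Let $c=c(\delta)\le1$ be a small positive constant. Let $T$ be a power of 8, large in terms of $\delta$, with $\epsilon T\le c$ and $2^{2T+1}\le m$. We show that $L\ge\theta T/32$. Taking the largest such $T$ proves the proposition. If no such $T$ exists, the claimed bound is a constant and follows from Proposition 1. We may assume $L\le T$.

Let $t_j=2^jT^{1/3}$ for $0\le j\le J$, where $t_J=T$. Set
$$n_j=2^{t_j},\qquad s_j=\sqrt{n_j},\qquad s_{-1}=1,\qquad q_j=\frac\theta8\sqrt{t_j/T},\qquad W_j=\frac{s_j}{Z_{s_j}}.$$
The $W_j$ are nondecreasing, $W_{-1}=1$, and $t_j/8\le W_j\le t_j$ for $j\ge0$ by (1).

Take blocks $B_0,\dots,B_J$ with $|B_j|=n_j$, and put the remaining documents in $B_{J+1}$. For $j\le J$, the blocks before $B_j$ contain at most $n_j$ documents in total, and each later block contains at least $n_j^2$.

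On $B_j$, for $j\le J$, use a *small* type $(B_j,s_{j-1})$ and a *large* type $(B_j,s_j)$. Give each the weight $q_j$, except that the singleton type $(B_0,1)$ takes all remaining weight. This remainder is at least $1-\theta$, since $2\sum_jq_j\le\theta$.

Apply Claim 1. Let $\kappa_j$ and $\kappa_j'$ be the values of $a_\xi Z_s$ for the small and the large type on $B_j$, where $s$ is the size of the type.

*Step 1: the scores $f^*$ strictly decrease from each block to the next.* Otherwise, let $j$ be the first index whose block does not strictly outscore all later blocks. Some ranking that sorts $f^*$ begins with $B_0,\dots,B_{j-1},B_l$ for an $l>j$. The entries of $\bar u$ are at least $q_jt_j/(8n_j)$ on $B_j$ and at most $T/n_j^2$ on $B_l$.

Exchange $B_j$ with the first $n_j$ documents of $B_l$. Each document of $B_j$ gains at least $d_{2n_j}-d_{n_j^2}\ge1/(4t_j)$ in discount. The expected NDCG increases by at least
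$$\Big(\frac{q_jt_j}8-\frac T{n_j}\Big)\frac1{4t_j}\ge\frac{\theta}{256\,T^{1/3}}-\frac T{2^{T^{1/3}}}>\frac1T\ge\epsilon.$$
This contradicts $\epsilon$-consistency.

*Step 2: $\kappa_0\ge\theta$.* Tilt the singletons to a point mass on some $i_0\in B_0$. Any score vector in which $i_0$ outscores no other document of $B_0$ has regret at least $1-2\theta-d_{n_0}\ge\delta+\theta$. Its excess loss is therefore at least $\theta$. This applies to $f^*$.

By symmetry and convexity, the tilted expected loss has a minimizer $f$ that is constant on $B_0\setminus\{i_0\}$. By the preceding observation, $f_{i_0}$ exceeds that constant. For the singleton type $\xi$ we thus have $0<\langle z_\xi,f\rangle\le1$. Inequality (2) gives $\theta\le q_\xi\kappa_0\langle z_\xi,f\rangle$, so $\kappa_0\ge\theta$.

*Step 3: if $\kappa_j>0$, then $\kappa_j'\ge(1-\eta_j)\kappa_j$, where*
$$\eta_j=\frac{24\,\epsilon\,t_j^2}{q_jW_{j-1}}.$$
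We have $\eta_0=192\,\epsilon T/\theta$, and $\eta_j\le3072(\epsilon T/\theta)\sqrt{t_j/T}$ for $j\ge1$. Choose $c$ small enough that $\sum_j\eta_j\le1/2$.

Split $B_j$ into halves $H,H'$, and let $\chi=\mathbf 1_H-\mathbf 1_{H'}$. Tilt a type of size $s$ and weight $q$ by drawing its set uniformly inside $H$ with probability $(1+\alpha)/2$, and uniformly inside $H'$ otherwise. This adds $x\chi/n_j$ to $\bar u$, where $x=q\alpha s/Z_s$. It adds $a_\xi Z_s$ times the same vector to $w$.

Both types on $B_j$ can realize any $|x|\le X:=q_jW_{j-1}$. With $\mu=\max\{\kappa_j,|\kappa_j'|\}$, take $x=X\kappa_j'/\mu$ for the small type and $x'=-X\kappa_j/\mu$ for the large type. Then $w=0$, so $f^*$ is still a minimizer.

By Step 1, $B_j$ occupies ranks $o+1,\dots,o+n_j$ for some $o\le n_j$. Placing $H$ first and placing $H'$ first both sort $f^*$, so their expected NDCGs differ by at most $\epsilon$. The function $r\mapsto d_r$ has derivative at most $-1/(12n_jt_j^2)$ on $[1,2n_j]$. Hence
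$$\epsilon\ge\frac{2|x+x'|}{n_j}\sum_{r=1}^{n_j/2}\big(d_{o+r}-d_{o+r+n_j/2}\big)\ge\frac{|x+x'|}{24t_j^2}.$$
This says that $|\kappa_j-\kappa_j'|\le\eta_j\mu$. Since $\eta_j<1$, it forces $\kappa_j'>0$ and then $\kappa_j'\ge(1-\eta_j)\kappa_j$.

*Step 4: $\kappa_{j+1}\ge\kappa_j'-8L/s_j$ for $j<J$.* Take $S\subset B_j$ and $S'\subset B_{j+1}$, both of size $s_j$, and let $a,a'$ be the coefficients of their types. Let $\tilde f$ be $f^*$ with the scores of $S$ and $S'$ exchanged. By Step 1, $\tilde f-f^*$ is a positive multiple of $\mathbf 1_{S'}-\mathbf 1_S$.

Symmetry gives $\ell(S,\tilde f)=\ell(S',f^*)$ and $\ell(S',\tilde f)=\ell(S,f^*)$. Adding the two subgradient inequalities and using part 2 of Claim 1,
$$0\ge\langle g_S+g_{S'},\mathbf 1_{S'}-\mathbf 1_S\rangle\ge s_j(a-a')-\frac{8Ls_j}{n_j}.$$
So $a'\ge a-8L/n_j$. Multiplying by $Z_{s_j}$, which is at most $s_j$, proves the step.

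Finally, $\sum_j8L/s_j\le16T/s_0\le\theta/4$ for large $T$. By induction, Steps 2–4 show that every $\kappa_j$ and $\kappa_j'$ is at least $\theta(1-\sum_j\eta_j)-\theta/4\ge\theta/4$. Part 2 of Claim 1 now gives $L\ge\kappa_J'W_J\ge\theta T/32$. ∎

Propositions 1–3 establish all the lower bounds in Theorem 1.

## 5 Proposed Losses

We now construct a convex loss that attains (b) and (c). It differs from cross entropy in two ways. The target may have total mass up to a budget $K$, and the entropy is adapted to the discount. We use two regimes: either $K=M$ with any $k$, or $1\le K<M$ with $k=m$.

For a set $S$ of size $s$, let
$$v(S)=\min\{1/Z_s,\;K/s\}\,\mathbf 1_S.$$
For graded labels we use the standard decomposition into level sets (see, e.g., [17]). Write $G=\sum_S\mu_S\mathbf 1_S$ over the nested level sets of $G$. Then $\|G\|_D=\sum_S\mu_SZ_{|S|}$, so $u(y)=\sum_S\lambda_Su(S)$ with weights $\lambda_S=\mu_SZ_{|S|}/\|G\|_D$ that sum to one. Define $v(y)=\sum_S\lambda_Sv(S)$ and $\bar v=\mathbb E_Pv(y)$. These vectors lie in
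$$\mathcal C=\{p\ge0:\|p\|_D\le1,\ \|p\|_1\le K\}\subseteq[0,1]^m.$$

We have $\bar v\le\bar u$, with equality when $K=M$. In both regimes, for every document $i$ and integer $r\ge1$,
$$d_r\bar u_i\le\max\{d_r,3/K\}\,\bar v_i+3r^{-3}.\tag{3}$$
It suffices to check this for $k=m$ and a single set $S\ni i$ of size $s$. If $s\le r^3$, then (1) gives $u_i/v_i=\max\{1,s/(KZ_s)\}\le\max\{1,3/(Kd_r)\}$. If $s>r^3$, it gives $u_i\le1/Z_{r^3}\le3/(r^3d_r)$.

**Definition 2.** For $0<x\le1$, let
$$\omega(x)=1+\frac1{x\ln^2(e/x)}+\frac{\mathbb 1[x\ge1/m]}{Kx\ln(e/x)}+Z_k\mathbb 1[x\le2/Z_k].$$
Put $\psi(x)=\int_0^x\omega$, $\Lambda=\psi(1)$, and $\Psi(p)=\sum_i\int_0^{p_i}\psi$. The loss is
$$\ell_K(y,f)=\max_{p\in\mathcal C}\big\{\Lambda\langle p,f\rangle-\Psi(p)\big\}+\Psi(v(y))-\Lambda\langle v(y),f\rangle.$$

This loss is convex and symmetric. Integration gives $\Lambda\le4+\ln\ln(em)/K$, so
$$\mathrm{Lip}(\ell_K)\le2K\Lambda\le8K+2\ln\ln(em).\tag{4}$$

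### 5.1 Relationship to NDCG

**Proposition 4.** *For each $\delta\in(0,1)$ there are constants $A$ and $K_0$ such that, in both regimes, $A\ell_K$ is a $\delta$-bound whenever $K\ge K_0$.*

**Proposition 5.** *The loss $\ell_M$ is consistent. If $k=m$ and $K=3/d_N<M$ for an integer $N\ge1$, then $\ell_K$ is $(60/K)$-consistent.*

Both proofs use the following facts. Fix $P$ and $f$, and let $p$ be the maximizer in Definition 2, which is unique by strict convexity of $\Psi$. If $f_i\ge f_j$, then $p_i\ge p_j$, since otherwise exchanging these entries would give a second maximizer. Thus every ranking $\pi$ that sorts $f$ also sorts $p$.

The maximum in Definition 2 is at least $\Lambda\langle\bar v,f\rangle-\Psi(\bar v)$, with equality at the scores $f_i=\psi(\bar v_i)/\Lambda\in[0,1]$. Therefore $\Delta_{\ell_K}(P,f)=\Psi(\bar v)-\Psi(p)-\Lambda\langle\bar v-p,f\rangle$. Optimality of $p$ gives $\langle\Lambda f-\nabla\Psi(p),\bar v-p\rangle\le0$, and hence
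$$\Delta_{\ell_K}(P,f)\ge\beta:=\sum_i\beta_i,\qquad \beta_i=\int_{p_i}^{\bar v_i}(\bar v_i-x)\,\omega(x)\,dx\ge\tfrac12(\bar v_i-p_i)^2.\tag{5}$$

Let $\sigma$ sort $\bar u$, let $\pi$ sort $f$, and let $N$ be a positive integer with $K\ge3/d_N$. Split the discount into a head, a tail and a cutoff term:
$$D_r=(d_r-d_{\min(N,k)})_++(d_{\max(r,N)}-d_k)_++d_k\mathbb 1[r\le k].$$
Correspondingly, write $\langle\bar u,D_\sigma-D_\pi\rangle=R^h+R^t+R^c$. When $k=m$, we have $R^c=0$.

The head discount is nonincreasing, has sum at most $4Nd_N$, and has Euclidean norm at most $\sqrt N$. By (3) with $r=N$, we have $0\le\bar u_i-\bar v_i\le3/(N^3d_N)$. Expand $\bar u=(\bar u-\bar v)+(\bar v-p)+p$. The contribution of $p$ is nonpositive because $\pi$ sorts $p$, so
$$R^h\le12/N^2+2\sqrt{2N\beta}.\tag{6}$$
For the tail, put $a_i=\max\{N,\sigma[i]\}$ and $b_i=\min\{k,\pi[i]\}$. A document with $\pi[i]\le N$ receives the largest tail discount, and any other receives $d_{b_i}-d_k$. Thus
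$$R^t\le\sum_i\bar u_i\,(d_{a_i}-d_{b_i})_+.\tag{7}$$

*Proof of Proposition 4.* Let $\nu=\delta/9$, take $N$ large in terms of $\nu$, and set $K_0=3/d_N$. By (6), $R^h\le2\nu+2N\beta/\nu$.

*The cutoff term.* We may assume $k<m$, so that $\bar v=\bar u$. Let $x$ be the $k$th largest entry of $p$. Since $\|p\|_D\le1$, we have $x\le1/Z_k$. Let $U$ and $V$ be the top-$k$ sets of $\sigma$ and $\pi$. Then
$$R^c=d_k\Big[\sum_{i\in U\setminus V}(\bar v_i-x)+\sum_{i\in V\setminus U}(x-\bar v_i)\Big].$$
Consider a summand $z>\nu/Z_k$. The point $x$ lies between $p_i$ and $\bar v_i$. Restrict the integral in (5) to the interval of length $\nu/(2Z_k)$ that runs from $x$ toward $\bar v_i$. On it, $\omega\ge Z_k$ and the distance to $\bar v_i$ is at least $z/2$, so $\beta_i\ge\nu z/4$. There are at most $2k$ summands and $kd_k\le Z_k$. Therefore $R^c\le2\nu+4\beta/\nu$.

*The tail.* A term of (7) vanishes unless $a_i<b_i\le k$, and in that case $d_{a_i}\le D_{\sigma[i]}$. By (1), the terms with $b_i\le a_i^{1+4\nu}$ sum to at most $4\nu\|\bar u\|_D\le4\nu$.

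Bound each remaining term by (3) with $r=a_i$, noting that $\max\{d_{a_i},3/K\}\le1$. The errors $3a_i^{-3}$, together with the terms having $\bar v_i\le a_i^{-1-\nu}$, contribute at most
$$4\sum_ia_i^{-1-\nu}\le4(1+1/\nu)N^{-\nu}\le\nu.$$

It remains to treat documents with $b>a^{1+4\nu}$ and $\bar v_i>a^{-1-\nu}$, where $a=a_i$ and $b=b_i$. For large $N$,
$$p_i\le\frac1{Z_b}\le\frac{\log_2(1+b)}b\le a^{-1-3\nu}.$$
The interval $I=[a^{-1-3\nu},a^{-1-2\nu}]$ therefore lies in $[p_i,\bar v_i/2]$. It also lies above $1/m$, because $b\le m$. On $I$ we have $\ln(e/x)\le3\ln a$, and $\int_Idx/x=\nu\ln a$. The two middle terms of $\omega$ give
$$\beta_i\ge\frac{\bar v_i}2\cdot\frac\nu9\Big(\frac1{\ln a}+\frac3K\Big)\ge\frac\nu{18}\max\{d_a,3/K\}\,\bar v_i.$$
Hence $R^t\le5\nu+18\beta/\nu$.

Adding the three bounds yields $R(P,f)\le\delta+(2N+22)\beta/\nu$. By (5), we can take $A=(2N+22)/\nu$. ∎

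*Proof of Proposition 5.* At a minimizer, (5) gives $p=\bar v$, so $\pi$ sorts $\bar v$. If $K=M$, then $\bar v=\bar u$ and $\pi$ is optimal.

Now let $k=m$ and $K=3/d_N$. Then $R^c=0$ and $R^h\le12/N^2$. Put $h(r)=\ln d_{\max(r,N)}$ and $\rho_i=(h(\sigma[i])-h(\pi[i]))_+$. Since $1-x\le-\ln x$, we have $(d_{a_i}-d_{b_i})_+\le d_{a_i}\min\{1,\rho_i\}$. Inequalities (3) and (7) give
$$R^t\le d_N\sum_i\bar v_i\rho_i+5/N^2.$$

Merge $\sigma$ and $\pi$ by listing the documents in increasing order of $\min\{\sigma[i],\pi[i]\}$. The resulting ranking $\tau$ satisfies $\tau[i]\le2\min\{\sigma[i],\pi[i]\}$. By (1), $h(2r)\ge h(r)-d_N$, so
$$h(\tau[i])\ge h(\pi[i])+\rho_i-d_N.$$
Because $h$ is nonincreasing and $\pi$ sorts $\bar v$, we have $\sum_i\bar v_ih(\tau[i])\le\sum_i\bar v_ih(\pi[i])$. It follows that $\sum_i\bar v_i\rho_i\le d_NK=3$. Thus $R(P,f)\le3d_N+17/N^2\le20d_N=60/K$. ∎

These propositions give the upper bounds in (b) and (c). For large $m$ we have $M\ge K_0$, so $A\ell_M$ is a consistent $\delta$-bound, and its Lipschitz constant is $O(M)$ by (4). This proves (b), and also (c) for $\epsilon=0$. For $\epsilon>0$, take the least $N$ with $3/d_N\ge\max\{K_0,60/\epsilon\}$, and set $K=\min\{3/d_N,M\}$. Then $A\ell_K$ is an $\epsilon$-consistent $\delta$-bound with $K=O(\min\{1/\epsilon,\log m\})$, and (4) proves (c).

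### 5.2 Dropping Convexity

**Proposition 6.** *For all $k\le m$, there is a symmetric $0$-bound with Lipschitz constant at most $2+2\ln\log_2(1+k)$.*

*Proof.* Let $H=1-\ln d_k$. Set $c_r=1+(\ln d_r)/H$ for $r\le k$ and $c_r=0$ otherwise, and write $c_\pi=(c_{\pi[i]})_i\in[0,1]^m$. For all ranks, $D_r-D_{r'}\le HD_r|c_r-c_{r'}|$. This follows from $1-x\le-\ln x$ when $r<r'\le k$, and from $H|c_r-c_{r'}|\ge1$ when $r\le k<r'$. In the other cases the left side is nonpositive. Consequently, the NDCGs of two rankings $\sigma,\pi$ differ by at most $H\|c_\sigma-c_\pi\|_\infty$.

Define the $2H$-Lipschitz loss
$$\ell(y,f)=\min_\sigma\big\{1-\mathrm{NDCG@}k(\sigma,y)+2H\|f-c_\sigma\|_\infty\big\}.$$
If $\pi$ sorts $f$, then $\|f-c_\pi\|_\infty\le\|f-c_\sigma\|_\infty$, since order statistics are 1-Lipschitz. So $\|c_\sigma-c_\pi\|_\infty\le2\|f-c_\sigma\|_\infty$, which gives $\ell(y,f)\ge1-\mathrm{NDCG@}k(\pi,y)$. Also, $\ell(y,c_\sigma)\le1-\mathrm{NDCG@}k(\sigma,y)$. Taking expectations with $\sigma$ optimal gives $R\le\Delta_\ell$. ∎

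This proves the upper bound in (a) and completes the proof of Theorem 1.

### 5.3 Comparison with XE-NDCG and LambdaMART

XE-NDCG is the cross entropy between the softmax of the scores and a target proportional to $(2^{y_i}-\gamma_i)_i$, with $\gamma\in[0,1]^m$. It is 2-Lipschitz for every $\gamma$. By Theorem 1 and the remark after Definition 1, on scores in $[0,1]$ it admits NDCG regret above $\delta$ at excess loss $O(1/\log\log m)$. If $\gamma$ is chosen symmetrically and $k\le m/2$, the same happens for NDCG@$k$ at excess loss $O(k/m)$.

Bruch [3] leaves the best choice of $\gamma$ open, and the factor $M$ in (b) appears there directly. For a binary label of size $s$, set every $\gamma_i$ to $1-Z_s/Z_k+s/m$, which lies in $[0,1]$. The target becomes $u(S)/M$ plus a constant vector. Over unrestricted scores, vanishing excess loss drives the softmax to the mean target, which has the same order as $\bar u$. This choice is therefore consistent for all binary label distributions, but it shrinks the differences in normalized gain by the factor $M$.

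LambdaMART, with unit sigmoid parameter, adds to two gradient coordinates at most the change in NDCG from exchanging the corresponding documents. The $\ell_1$ norm of its gradient is thus at most
$$2\sum_iD_{\pi[i]}\sum_j(u_i+u_j)\le2(m+Z_kM)=4m.$$
For a fixed cutoff, this is the order that Theorem 1(d) forces on every convex symmetric $\delta$-bound. We do not claim that LambdaMART has such a guarantee. The comparison shows that the gap between $2$ and $4m$ does not by itself favor cross entropy.

## 6 Conclusion

In this work, we determined the order of the smallest sup-norm Lipschitz constant compatible with a fixed nontrivial NDCG regret guarantee on bounded scores. Every loss pays $\log\log m$. Convex symmetric losses pay a further $\min\{1/\epsilon,\log m\}$ for $\epsilon$-consistency. At a fixed cutoff they pay order $m$, whereas a non-convex loss pays a constant.

These results limit what Lipschitz-based generalization bounds can certify. They are not lower bounds on the sample complexity of ranking. Most of our constants are large, although some bounds are informative at practical sizes. For $m=1000$, $k=10$ and $\delta=1/2$, a convex symmetric loss needs a constant of at least 25, while Proposition 6 gives less than 4.5.

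Two questions remain open: whether the convex lower bounds hold without symmetry, and what the exact dependence on $\epsilon$ is when $k<m$.

## A Appendix

### A.1 Proof of Claim 1

Extend the loss to $\mathbb R^m$ by $\min_{f'\in[0,1]^m}\{\ell(S,f')+L\|f-f'\|_\infty\}$. The extension agrees with $\ell$ on the cube and is convex, symmetric and $L$-Lipschitz. Its subgradients have $\ell_1$ norm at most $L$.

Let $\Gamma$ be the group of permutations that preserve every block. The expected loss is $\Gamma$-invariant, so averaging a minimizer over $\Gamma$ gives a minimizer $f^*$ that is constant on blocks. The subdifferential sum rule and the optimality condition for finite convex functions [14, Theorems 23.8 and 27.4] provide subgradients $g_S$ at $f^*$ with
$$\langle\mathbb E_Pg_S,f-f^*\rangle\ge0\quad\text{for all }f\in[0,1]^m.$$

For each $\tau\in\Gamma$, the family $\tau^{-1}g_{\tau S}$ has the same properties. After averaging over $\Gamma$, we may assume $g_{\tau S}=\tau g_S$. Then $g_S$ is constant on $S$, on the rest of its block, and on each other block, with values that depend only on the type of $S$. This proves part 1.

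At least half of each block lies outside $S$, and there $g_S$ equals $b_\xi$. This gives the bound on $b_\xi$. If $b$ is the value of $b_\xi$ on $B$, then
$$s|a_\xi|\le s|b-a_\xi|+(|B|-s)|b|\le\|g_S\|_1\le L,$$
which completes part 2.

Finally, $\mathbb E_{P'}g_S=\mathbb E_Pg_S-w$. The vector $w$ sums to zero on every block, so $\langle w,f^*\rangle=0$. Therefore
$$\mathbb E_{P'}\ell(S,f)-\mathbb E_{P'}\ell(S,f^*)\ge\langle\mathbb E_Pg_S-w,f-f^*\rangle\ge-\langle w,f\rangle,$$
which is (2). ∎

## References

[1] M. Blondel. Structured prediction with projection oracles. *NeurIPS*, 2019.

[2] M. Blondel, A. F. T. Martins, and V. Niculae. Learning with Fenchel–Young losses. *JMLR* 21, 2020.

[3] S. Bruch. An alternative cross entropy loss for learning-to-rank. *The Web Conference*, 2021. arXiv:1911.09798.

[4] D. Buffoni, C. Calauzènes, P. Gallinari, and N. Usunier. Learning scoring functions with order-preserving losses and standardized supervision. *ICML*, 2011.

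[5] C. Calauzènes, N. Usunier, and P. Gallinari. On the (non-)existence of convex, calibrated surrogate losses for ranking. *NeurIPS*, 2012.

[6] C. Calauzènes, N. Usunier, and P. Gallinari. Calibration and regret bounds for order-preserving surrogate losses in learning to rank. *Machine Learning* 93, 2013.

[7] S. Chaudhuri and A. Tewari. Perceptron-like algorithms and generalization bounds for learning to rank. arXiv:1405.0591, 2014.

[8] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 1934.

[9] A. Nowak-Vila, F. Bach, and A. Rudi. A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958, 2019.

[10] A. Osokin, F. Bach, and S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. *NeurIPS*, 2017.

[11] Y. Pu, D. Lian, and E. Chen. Beyond surrogates: A quantitative analysis for inter-metric relationships. arXiv:2603.07671, 2026.

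[12] H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR* 17, 2016.

[13] P. Ravikumar, A. Tewari, and E. Yang. On NDCG consistency of listwise ranking methods. *AISTATS*, 2011.

[14] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[15] K. Struminsky, S. Lacoste-Julien, and A. Osokin. Quantifying learning guarantees for convex but inconsistent surrogates. *NeurIPS*, 2018.

[16] A. Tewari and S. Chaudhuri. Generalization error bounds for learning to rank: Does the length of document lists matter? *ICML*, 2015.

[17] X. Wang, J. Tian, S. Lyu, Y. Gu, Z. Song, X.-W. Chang, and L. Ding. Exact risk certificates for pairwise-judged reranking. arXiv:2610.24347, 2026.
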